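# Resampling and Revealing: A Short Proof of the Chained Conditional Mutual Information Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hafez-Kolahi, Golgooni, Kasaei and Soleymani Baghshah bounded the generalization gap of a deterministic algorithm by a sum of mutual informations, one for each scale of approximation. They deduced the optimal rate for VC classes. We give short, self-contained proofs of both results. A resampling step reduces the chained bound to the inequalities of Jensen and Cauchy–Schwarz, and halves its constant. Revealing the learner's losses at random sample points then gives the bound $7\sqrt{d_{\rm vc}/n}$ directly from Sauer's lemma, without covering numbers. The chained bound needs one correction. We show that separability of the process, as originally assumed, is insufficient, and we replace it by a one-sided continuity condition. This condition is automatic in the conditional and VC settings.

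## 1 Introduction

A learning algorithm generalizes when its output carries little information about the training set [2, 3]. This information is often infinite for deterministic algorithms. Asadi et al. [4] addressed the problem by measuring information along nested partitions of the hypothesis space, and Steinke and Zakynthinou [5] by conditioning on a super sample. Hafez-Kolahi et al. [1] combined the two remedies. Their main theorem [1, Theorem 6] removes the nesting requirement for deterministic algorithms. It is deduced from the theorem of [4], with the loss of a factor of two. Together with Dudley's covering theorem [6], it yields the rate $\sqrt{d_{\rm vc}/n}$.

Zhou et al. [7] later replaced nested partitions by a Markov chain of approximations, and Chu and Raginsky [8] extended this to chains of couplings. The non-nested approximations of [1] need not form a Markov chain, and the VC application in [7] again invokes the covering theorem. Related rate-distortion bounds were obtained by Liu [9], through type classes and Dudley's integral, and by Chu and Raginsky [10].

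We simplify the argument in two places. First, for a deterministic algorithm each mutual information is an entropy. Entropies do not change when the approximations are redrawn, so the Markov property can be imposed at no cost. The resulting proof uses no variational formula, no data processing and no joint information between scales. Second, for VC classes we approximate the loss vector by its conditional mean given a few random coordinates. One entropy bound then controls both the complexity and the accuracy of the approximation, so no net has to be constructed or counted. The proofs are in the appendices. Beyond elementary probability and basic properties of entropy, they quote only Sauer's lemma.

Several ingredients have earlier sources. Telescoping over scales is classical, and fixing only the law of the selected index goes back to Fernique [11]. Lemma 1 is closest to [7, Theorem 3], which assumes the Markov property. Lemma 2 is the information-gain argument of Haussler, Kearns and Schapire [12], and Haussler [13] used such conditional variances to bound packing numbers. Khribch and Chérief-Abdellatif [14] chain along posterior means under Gaussian noise. What we add is the resampling reduction, the use of Lemma 2 as a chain, and the counterexample of Section 4.2.

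## 2 Notation and Preliminaries

The training set is $S\sim\mu^{\otimes n}$ and the learned hypothesis is $W\in\mathcal W$. For a loss $\ell$, let
$$\mathrm{gen}(w)=\int \ell(w,z)\,d\mu(z)-\frac1n\sum_{j=1}^n\ell(w,S_j),\qquad \mathrm{gen}(\mu,P_W^S)=\mathbb E[\mathrm{gen}(W)].$$
As in [1], a superscript on $\mathbb E$ or $I$ denotes conditioning, and logarithms are natural. All maps are assumed measurable.

A centered process $(X_t)_{t\in T}$ is *subgaussian* for a pseudometric $d$ if
$$\mathbb E\, e^{\lambda(X_t-X_s)}\le e^{\lambda^2d(s,t)^2/2}\qquad(s,t\in T,\ \lambda\in\mathbb R).$$

If $V=g(S)$ takes values in a separable metric space and $I(V;S)<\infty$, then
$$V\text{ is discrete}\quad\text{and}\quad I(V;S)=H(V).\tag{1}$$
Indeed, the set $\{(t,s):t=g(s),\ \Pr(V=t)=0\}$ is null for $P_V\otimes P_S$, and hence for $P_{VS}$. So $V$ is discrete, and the density of $P_{VS}$ on the graph of $g$ is $1/\Pr(V=t)$.

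*Sauer's lemma* [15] states that if $F\subseteq\{0,1\}^N$ has VC-dimension at most $v$, where $v\geq1$, then on any list of $m\ge v$ coordinates $F$ shows at most $(em/v)^v$ patterns.

## 3 Resampling and Revealing

### 3.1 Resampling

**Lemma 1.** *(Resampling) Let $X$ be subgaussian on a bounded pseudometric space $(T,d)$. Let $V_0\in T$ be constant, and let $V_1,\dots,V_K$ be discrete random elements of $T$ with finite entropies. Whatever their dependence on $X$ and on each other,*
$$\mathbb E X_{V_K}\le\sum_{k=1}^K\sqrt{2H(V_k)\;\mathbb E\, d(V_k,V_{k-1})^2}.\tag{2}$$

The two sides of (2) depend only on the laws of $(X,V_K)$ and of the consecutive pairs $(V_k,V_{k-1})$. We may therefore redraw each $V_{k-1}$ from $V_k$ alone. After this, an increment costs the entropy of one endpoint rather than that of the pair.

### 3.2 Revealing

**Lemma 2.** *(Revealing) Let $A$ be a random element of a set $F\subseteq\{0,1\}^N$ of VC-dimension at most $v$, where $v\ge1$. Let $J=(J_1,J_2,\dots)$ be i.i.d. uniform coordinates, independent of $A$, and put $M_m=\mathbb E[A\mid J,A_{J_1},\dots,A_{J_m}]$. For $m\ge v$,*

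*(a) given $J$, the vector $M_m$ takes at most $(em/v)^v$ values;*

*(b) $\displaystyle\frac1N\,\mathbb E\|A-M_m\|_2^2\le\frac{v\log(em/v)}{2m}$.*

The $m$ revealed bits have total entropy at most $v\log(em/v)$. A typical bit is thus nearly determined by its predecessors. Since its position is uniform, so is a typical coordinate of $A$.

## 4 Chaining Mutual Information

### 4.1 The Main Bound

**Theorem 3.** *Let $X_w=\sqrt n\,\mathrm{gen}(w)$ be subgaussian on a bounded separable metric space $(\mathcal W,d)$, and let $W$ be a function of $S$. Let $k_1$ be an integer with $2^{-(k_1-1)}\ge\operatorname{diam}(\mathcal W)$. For $k\ge k_1$, let $\Pi_k:\mathcal W\to\mathcal W$ satisfy $d(w,\Pi_k(w))\le2^{-k}$ for all $w$, and put $\tilde W_k=\Pi_k(W)$. Then*
$$\sup_K\,\mathbb E[\mathrm{gen}(\tilde W_K)]\le\frac{3\sqrt2}{\sqrt n}\sum_{k\ge k_1}2^{-k}\sqrt{I(\tilde W_k;S)}.\tag{3}$$
*The same bound holds for $\mathrm{gen}(\mu,P_W^S)$ provided that*
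$$X_W\le\liminf_{k\to\infty}X_{\tilde W_k}\quad\text{almost surely}.\tag{4}$$

This is [1, Theorem 6] with $3\sqrt2$ in place of $6\sqrt2$, and with (4) in place of separability of the process. In [1], $W$ is a function of $(X_w)_{w\in\mathcal W}$, and hence of $S$.

### 4.2 Applicability of the Bound

Condition (4) holds if the sample paths are continuous, or only lower semicontinuous. It also holds whenever $W$ is discrete. Indeed, for each fixed $w$ we have $\sum_k\mathbb E(X_w-X_{\Pi_k(w)})^2\le\sum_k4^{-k}<\infty$, so $X_{\Pi_k(w)}\to X_w$ almost surely.

Following [4], the statement in [1] assumes instead that the process is *separable*. This means that there is a countable set $\mathcal W_0$ such that, almost surely, every $w$ is the limit of some sequence $w_i\in\mathcal W_0$ with $X_{w_i}\to X_w$. That gives no control over the prescribed sequence $\Pi_k(W)$, and the difference matters.

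**Proposition 4.** *There is a learning problem satisfying all the printed hypotheses of [1, Theorem 6] in which $\mathrm{gen}(\mu,P_W^S)=1$, while the asserted upper bound is at most $6\sqrt2/16<1$.*

A condition such as (4) is therefore unavoidable. The results of the next section need no added hypothesis.

## 5 Chaining Conditional Mutual Information

Draw a super sample $Z\sim\mu^{\otimes2n}$ and independent uniform signs $U_1,\dots,U_n$. Set $S_j=Z_{n+j}$ if $U_j=1$, and $S_j=Z_j$ otherwise. Let $a(w)=(\ell(w,Z_i))_{i\le2n}$ be the loss vector of $w$. For $a,b\in\mathbb R^{2n}$ define
$$Y_a=\frac1{\sqrt n}\sum_{j=1}^nU_j(a_j-a_{n+j}),\qquad \rho(a,b)=\frac{\|a-b\|_2}{\sqrt n}.$$
The unused half of $Z$ is an independent test set, so
$$\sqrt n\,\mathrm{gen}(\mu,P_W^S)=\mathbb E\,\mathbb E^Z[Y_{a(W)}].\tag{5}$$
Since $\cosh x\le e^{x^2/2}$ and $(x-y)^2\le2x^2+2y^2$, the process $Y$ is subgaussian for $\sqrt2\rho$.

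Give $\mathcal W$ the pseudometric $d^Z(w,w')=\rho(a(w),a(w'))$, which is that of [1, Eq. (25)]. Let $R^Z(D)$ be the infimum of $I^Z(\Pi(W);S)$ over maps $\Pi:\mathcal W\to\mathcal W$ with $d^Z(W,\Pi(W))\le D$ almost surely.

**Theorem 5.** *(a) Let $W$ be a function of $S$. For each $Z$, choose $k_1$ and $\Pi_k$ as in Theorem 3, relative to $d^Z$. Then*
$$\mathrm{gen}(\mu,P_W^S)\le\frac6{\sqrt n}\,\mathbb E\sum_{k\ge k_1}2^{-k}\sqrt{I^Z(\tilde W_k;S)}.$$

*Now let $\mathcal W$ be a class of binary classifiers of VC-dimension $v\ge1$, with the zero-one loss. For every algorithm, deterministic or randomized:*

*(b) $\mathrm{gen}(\mu,P_W^S)\le7\sqrt{v/n}$;*

*(c) $\sup_ZR^Z(D)\le4v\log(5/D)$ for $0<D\le5$, that is, wherever the right side is nonnegative.*

Parts (a), (b) and (c) imply Eq. (26), Eq. (30) and Theorem 7 of [1], respectively. Part (b) uses neither (a) nor (c). We include (c) for completeness. Its proof is Dudley's sampling argument [6], written as a collision estimate. Other proofs of such packing bounds, with better exponents, are in [13, 16].

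*Remark:* In [1] the process is taken to be subgaussian for $d^Z$ itself. The factor $\sqrt2$ is needed, as $n=1$ and $a-b=(1,-1)$ show. The saving in Lemma 1 more than absorbs it, since $6<6\sqrt2$.

Table 1: Ingredients and constants of the two arguments.

| Result in [1] | Proof in [1] | Proof here |
|---|---|---|
| Theorem 6 | Theorem of [4], data processing, splitting the joint information of two scales; $6\sqrt2$ | Lemma 1; $3\sqrt2$ |
| Eq. (26) | Theorem 6 and conditioning; $6\sqrt2$ | Lemma 1; $6$ |
| Eq. (30) | Eq. (26) and Theorem 7; unspecified constant | Lemmas 1 and 2; $7$ |
| Theorem 7 | Dudley's covering theorem, quoted | Sauer's lemma and one collision probability |

## 6 Conclusion

For deterministic algorithms, non-nested approximations cost no more than nested ones, because they can be redrawn as a Markov chain with the same entropies. For VC classes, the entropy bound that limits the size of an approximation also shows that it is accurate. These two observations give the chaining results of [1] with explicit constants.

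## References

[1] H. Hafez-Kolahi, Z. Golgooni, S. Kasaei and M. Soleymani Baghshah. Conditioning and processing: Techniques to improve information-theoretic generalization bounds. *NeurIPS*, 2020.

[2] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[3] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

[4] A. R. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

[5] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[6] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability* 6, 1978.

[7] R. Zhou, C. Tian and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192, 2022.

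[8] Y. Chu and M. Raginsky. A unified framework for information-theoretic generalization bounds. *NeurIPS*, 2023.

[9] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

[10] Y. Chu and M. Raginsky. Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611, 2026.

[11] X. Fernique. Évaluations de processus gaussiens composés. In *Probability in Banach Spaces*, Lecture Notes in Mathematics 526, 1976.

[12] D. Haussler, M. Kearns and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14, 1994.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69, 1995.

[14] E. M. Khribch and B.-E. Chérief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

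[15] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A* 13, 1972.

[16] S. Hanneke and A. Shaeiri. Shattering, stars, and thresholds. arXiv:2612.37345, 2026.

# Appendices

## A Proof of Lemma 1

For an event $B$ of positive probability and $\lambda>0$, Jensen's inequality gives
$$\exp\big(\lambda\,\mathbb E[X_t-X_s\mid B]\big)\le e^{\lambda^2d(s,t)^2/2}/\Pr(B).$$
Taking logarithms and optimizing over $\lambda$,
$$\mathbb E[X_t-X_s\mid B]\le d(s,t)\sqrt{2\log(1/\Pr(B))}.\tag{A.1}$$
The same argument bounds $\mathbb E[|X_t-X_s|\mid B]$, with $2/\Pr(B)$ in the logarithm. This shows that the increments below are integrable.

Keep $(X,V_K)$. For $k=K,\dots,2$ in turn, redraw $V_{k-1}$ from its original conditional law given $V_k$, using fresh randomness. Every pair $(V_k,V_{k-1})$ keeps its law, so neither side of (2) changes. Now $V_{k-1}$ is independent of $X$ given $V_k$. If $p_k$ is the mass function of $V_k$, then (A.1) gives
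$$\mathbb E[X_{V_k}-X_{V_{k-1}}\mid V_k=t,V_{k-1}=s]=\mathbb E[X_t-X_s\mid V_k=t]\le d(s,t)\sqrt{2\log(1/p_k(t))}.$$
By Cauchy–Schwarz, the mean of the right side is at most the $k$th term of (2). Sum over $k$ and use $\mathbb EX_{V_0}=0$. ∎

## B Proof of Lemma 2

Part (a) is Sauer's lemma, since given $J$ the vector $M_m$ is a function of the revealed pattern.

For (b), let $p$ be coordinate $J_i$ of $M_{i-1}$. It is the conditional probability that $A_{J_i}=1$, given $J$ and the earlier bits. The vector $M_{i-1}$ depends on $J$ only through $J_1,\dots,J_{i-1}$, so $J_i$ is independent of $(A,M_{i-1})$. Therefore
$$\frac1N\mathbb E\|A-M_{i-1}\|_2^2=\mathbb E(A_{J_i}-p)^2=\mathbb E[p(1-p)]\le\frac12H(A_{J_i}\mid J,A_{J_1},\dots,A_{J_{i-1}}).$$
The last step applies $-\log x\ge1-x$ to both terms of the binary entropy.

Sum over $i\le m$. Each left side is at least $\frac1N\mathbb E\|A-M_m\|_2^2$, because further conditioning reduces mean squared error. The right sides add up to $\frac12H(A_{J_1},\dots,A_{J_m}\mid J)$, which is at most $\frac v2\log(em/v)$ by Sauer's lemma. ∎

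## C Proof of Theorem 3

We may assume that the series in (3) is finite. By (1), each $\tilde W_k$ is discrete and $H(\tilde W_k)=I(\tilde W_k;S)$. Fix $w_0\in\mathcal W$ and put $\tilde W_{k_1-1}=w_0$. The triangle inequality through $W$ gives $d(\tilde W_k,\tilde W_{k-1})\le3\cdot2^{-k}$ for all $k\ge k_1$. Lemma 1 now gives (3).

To pass to the limit, let $\Delta_K=X_{\tilde W_K}-X_{w_0}$. Given an event $B$, replace every $\tilde W_k$ by $w_0$ outside $B$. This adds at most $\log2$ to each entropy. Lemma 1, applied to $X$ and to $-X$, yields
$$|\mathbb E[\Delta_K\mathbf 1_B]|\le c\sqrt{\Pr(B)},\qquad c=3\sqrt2\sum_{k\ge k_1}2^{-k}\sqrt{H(\tilde W_k)+\log2}<\infty.$$
Splitting $B$ according to the sign of $\Delta_K$ gives $\mathbb E[|\Delta_K|\mathbf 1_B]\le2c\sqrt{\Pr(B)}$. Thus $(\Delta_K)$ is uniformly integrable. By (4) and Fatou's lemma, $\mathbb EX_W\le\liminf_K\mathbb EX_{\tilde W_K}$. ∎

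## D Proof of Proposition 4

Let $n=1$ and let $S$ be uniform on $[0,1]$. The hypotheses are the closed intervals $w=[a,b]\subseteq[0,1]$, including single points, and $\ell(w,z)=\mathbf 1\{z\notin w\}$. Then $X_w=\mathbf 1\{S\in w\}-|w|$.

Write $\sigma(\xi)$ for the least subgaussian parameter of a centered variable $\xi$. It satisfies the triangle inequality, by Hölder's inequality. Hence
$$d(w,w')=\sigma(X_w-X_{w'})+\tfrac1{32}\max(|a-a'|,|b-b'|)$$
is a bounded metric for which $X$ is subgaussian.

To check separability, take intervals $w_i$ with rational endpoints decreasing to $w$. Then $X_{w_i}\to X_w$ for every value of $S$. The difference $\xi_i=X_{w_i}-X_w$ is the centered indicator of an event of probability $p_i\to0$, so
$$\log\mathbb Ee^{\lambda\xi_i}\le\min\big(|\lambda|,\ \lambda^2p_ie^{|\lambda|}/2\big).$$
Given $s>0$, use the first bound for $|\lambda|\ge2/s^2$ and the second otherwise. This shows that $\sigma(\xi_i)\le s$ once $p_i\le s^2e^{-2/s^2}$. So $d(w_i,w)\to0$, and the process is separable.

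Let $W=\{S\}$. It is the only singleton at which the process is nonzero, so it is a function of the process. Clearly $\mathrm{gen}(W)=1$.

For each fixed $z$, $X_{\{z\}}=0$ almost surely, so $d(\{z\},\{z'\})=|z-z'|/32$. Let $\Pi_k$ fix every interval of positive length. For $k\le5$, let it send every singleton to $\{0\}$. For $k=5+j$ with $j\geq 1$, let it round singletons to the grid $\{i2^{-j}:0\le i<2^j\}$. Then $d(w,\Pi_k(w))\le2^{-k}$, and the bound of [1, Theorem 6] is
$$6\sqrt2\sum_k2^{-k}\sqrt{I(\tilde W_k;S)}\le\frac{6\sqrt2}{32}\sum_{j\ge1}2^{-j}\sqrt{j\log2}\le\frac{6\sqrt2}{16}.\qquad∎$$

## E Proof of Theorem 5

We fix $Z$ throughout. In (a) and (b), the conclusion follows by averaging over $Z$ with (5).

**(a)** Each $\tilde W_k$ takes at most $2^n$ values, and its entropy is $I^Z(\tilde W_k;S)$. Start from a constant $\tilde W_{k_1-1}$, and apply Lemma 1 to $(Y_{a(w)})_w$ with the pseudometric $\sqrt2d^Z$. Consecutive approximations are within $3\sqrt2\cdot2^{-k}$, so
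$$\mathbb E^ZY_{a(\tilde W_K)}\le6\sum_{k\ge k_1}2^{-k}\sqrt{I^Z(\tilde W_k;S)}.$$
Let $K\to\infty$, using $|Y_a-Y_b|\le\sqrt{2n}\,\rho(a,b)$.

**(b)** The set $F=\{a(w):w\in\mathcal W\}\subseteq\{0,1\}^{2n}$ arises from the prediction vectors by flipping fixed coordinates, so its VC-dimension is at most $v$. Apply Lemma 2 to $A=a(W)$, with $N=2n$ and $J$ independent of $(U,A)$. Put
$$V_0=(\tfrac12,\dots,\tfrac12),\qquad V_k=M_{16^kv},\qquad c_k=1+2.8k\ \ge\ \log(e\,16^k)\qquad(k\ge1).$$
Given $J$, the entropy of $V_k$ is at most $vc_k$.

Work on $[0,1]^{N}$ with $d=\sqrt2\rho$, so that $d(a,b)^2=\frac4N\|a-b\|_2^2$. Then $d(V_1,V_0)\le1$. For $k\ge1$, the increment $V_{k+1}-V_k$ is a conditional expectation of $A-V_k$. Hence
$$\mathbb E^Zd(V_{k+1},V_k)^2\le\mathbb E^Zd(A,V_k)^2\le2c_k16^{-k}.$$
In particular $V_K\to A$ in $L^2$, so $\mathbb E^ZY_{V_K}\to\mathbb E^ZY_A$. Apply Lemma 1 given $J$, and average over $J$ using concavity of the square root:
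$$\frac{\mathbb E^ZY_A}{\sqrt v}\le\sqrt{2c_1}+\sum_{k\ge1}4^{-k}\,2\sqrt{c_kc_{k+1}}\le\sqrt{7.6}+\sum_{k\ge1}4^{-k}(4.8+5.6k)=\sqrt{7.6}+\frac{4.8}3+\frac{22.4}9<7.$$

**(c)** The $\rho$-diameter of $F$ is at most $\sqrt2$, so $R^Z(D)=0$ for $D\ge\sqrt2$. Otherwise, let $P\subseteq F$ be a maximal set with pairwise $\rho$-distances greater than $D$, and fix one hypothesis for each of its vectors. Mapping each $w$ to a nearest such hypothesis shows that $R^Z(D)\le\log|P|$.

Distinct members of $P$ differ on more than a fraction $\epsilon=D^2/2$ of the coordinates. Put $r=\lceil4e/\epsilon^2\rceil\le48/D^4$. Let $q$ be the probability that two independent uniform members of $P$ agree on $rv$ i.i.d. uniform coordinates. Then
$$(er)^{-v}\le q\le\frac1{|P|}+e^{-\epsilon rv}.$$
The lower bound is Cauchy–Schwarz over the at most $(er)^v$ patterns. The upper bound separates equal from distinct members.

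Since $e^{\epsilon r}\ge\epsilon^2r^2/2\ge2er$, the last term is at most $\frac12(er)^{-v}$. Therefore
$$|P|\le2(er)^v\le(96e/D^4)^v\le(5/D)^{4v}.\qquad∎$$
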